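\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\CC}{\mathsf{CC}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{From Fisher to Arrow--Debreu in Parallel: Linear Market Equilibrium
Is Equivalent to Stable Marriage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{From Fisher to Arrow--Debreu in Parallel}
\institute{}
\maketitle

\begin{abstract}
Recent GPU solvers compute Arrow--Debreu equilibria by solving a short sequence of Fisher markets. We ask whether any such scheme can work on every market, and determine the parallel complexity of both models. With linear utilities and inverse-polynomial accuracy, Fisher equilibrium is in $\NC$, whereas Arrow--Debreu equilibrium is logspace equivalent to stable marriage, that is, complete for the class $\CC$. Polylogarithmically many rounds of approximate Fisher solves therefore cannot suffice unless stable marriage is in $\NC$. Hardness holds even when utilities are $0$ or $1$, each agent owns one good and likes at most two, and all prices are within a factor of five. With the same utilities and endowments, but no bound on prices, exact equilibrium is $\PT$-complete. We then show that bounded elasticity removes the obstacle. For CES substitutes with elasticity at most $\sigma$, solving $O(\sigma\log(mn/\eps))$ Cobb--Douglas markets yields an $\eps$-equilibrium for $n$ agents and $m$ goods with arbitrary endowments. For fixed $\sigma$, this gives an $\NC$ algorithm and a nearly-linear time algorithm.
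\end{abstract}

\section{Introduction}
Two models dominate the computation of competitive equilibria. In the exchange model of Walras and of Arrow and Debreu~\cite{AD}, there are $n$ agents and $m$ divisible goods of unit supply. Agent $i$ owns a fraction $e_{ij}$ of good $j$, so at prices $p$ the incomes are $w=Ep$. In Fisher's model the budgets $w$ are fixed in advance. In both, an equilibrium consists of prices and optimal affordable bundles that clear the market. We consider the utility functions
\begin{equation}\label{eq:utility}
u_i(x_i)=\Big(\sum_{j\in[m]}(u_{ij}x_{ij})^{\rho_i}\Big)^{1/\rho_i},
\qquad u_{ij}\ge0,\quad 0<\rho_i\le 1 .
\end{equation}
The market is \emph{linear} if every $\rho_i=1$, and a \emph{CES market} if every $\rho_i<1$.

Polynomial time does not distinguish the two linear models. Fisher prices $P(w)$ are unique and are given by the Eisenberg--Gale program~\cite{EG}. Linear Arrow--Debreu equilibria were computed in polynomial time by Jain~\cite{Jain} and Ye~\cite{Ye}, and in strongly polynomial time by Garg and V\'egh~\cite{GV}. For very large markets, however, one also needs the computation to be parallel.

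Liu, Huang, Li, Ge and Ye~\cite{PDHCG} recently solved linear Fisher markets with $10^7$ buyers on a GPU. They reach the Arrow--Debreu model through the outer loop $w\leftarrow E\,P(w)$, which takes about 9 to 33 rounds on their random instances. The loop does not converge in general, and their guarantee assumes random utilities and random endowments of sufficiently small variance. This raises a basic question. \emph{Can every Arrow--Debreu market be solved by a short outer loop around a parallel Fisher solver, or does the feedback from prices to incomes make the problem sequential?}

The answer involves a classical problem from a different area. Recall that $\NC$ consists of the problems solvable in polylogarithmic time with polynomially many processors. The stable marriage problem of Gale and Shapley~\cite{GS} is complete for the comparator circuit class $\CC$~\cite{MS,Sub,CFL}. It has been conjectured for over thirty years that $\CC\not\subseteq\NC$, and the conjecture is supported by oracle separations~\cite{CFL}.

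\subsubsection{Our Contributions.}
We study $\eps$-equilibria, in which the market clears and each agent obtains a $1-\eps$ fraction of the best utility she can afford. In complexity statements, $1/\eps$ is written in unary.
\begin{itemize}
\item[1.] \emph{Equivalence with Stable Marriage.} Computing an $\eps$-equilibrium of a linear Arrow--Debreu market and computing a stable marriage reduce to each other in logarithmic space (Theorem~\ref{thm:main}). This is our main result.
\item[2.] \emph{Separation of the Two Models.} The same problem for Fisher markets is in $\NC$ (Proposition~\ref{prop:fisher}). Unless $\CC\subseteq\NC$, no polylogarithmic outer loop exists, whatever damping, acceleration or auxiliary Fisher markets it uses (Corollary~\ref{cor:loop}).
\item[3.] \emph{Exact Equilibria.} Exact equilibrium is $\PT$-complete already for markets described by an unweighted digraph with in- and out-degrees at most two (Theorem~\ref{thm:exact}).
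\item[4.] \emph{A Short Loop for CES Markets.} If all elasticities $1/(1-\rho_i)$ are at most $\sigma$, then $O(\sigma\log(mn/\eps))$ sparse linear systems suffice for arbitrary endowments (Theorem~\ref{thm:ces}). The dependence of the parallel time on $\sigma$ cannot be made polylogarithmic unless $\CC\subseteq\NC$ (Corollary~\ref{cor:sigma}).
\end{itemize}

\subsubsection{Further Related Work.}
We are not aware of an earlier classification of the parallel complexity of linear exchange markets. For separable piecewise-linear concave utilities, the two models are computationally equivalent, both being $\mathsf{PPAD}$-complete~\cite{CT}. For indivisible goods with ordinal preferences, finding the core of a housing market is $\CC$-hard~\cite{ZG}.

Proposition~\ref{prop:fisher} is a direct combination of Shmyrev's program~\cite{Shm} with the recent $\NC$ algorithm for bipartite matching~\cite{CGGRT}. Our reduction to stable marriage draws on three known ideas: discrete bids in deferred acceptance~\cite{CK}, Fleiner's encoding of flow conservation by a first-choice/last-choice edge~\cite{Fle}, and the ascending auction of Garg and Kapoor~\cite{GK}. The gadget in the converse reduction is modeled on the countercurrent heat exchanger.

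CES exchange markets can be solved in polynomial time by convex programming or price adjustment~\cite{CMPV,CMV,BGH}. We know of no earlier $\NC$ algorithm, and of no nearly-linear time algorithm with polylogarithmic dependence on $1/\eps$. Our update rule is proportional response~\cite{WZ}, and our potential adapts the one Zhang~\cite{Zhang} used to prove linear convergence in CES \emph{Fisher} markets. In exchange markets, lazy versions with lagged incomes are known to converge~\cite{BDR,CCT}. The new step is to solve for the incomes in every round. This is a Cobb--Douglas market, hence a linear system~\cite{Eaves} of PageRank type~\cite{Du}.

\subsubsection{Organization.}
Section~\ref{sec:matching} reduces both linear models to matching problems. Section~\ref{sec:hardness} proves the hardness results. Section~\ref{sec:ces} treats CES markets, and Section~\ref{sec:conclusion} concludes.

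\section{Matching Methods for Market Equilibrium}\label{sec:matching}
The matrices $U=(u_{ij})$ and $E=(e_{ij})$ have nonnegative rational entries written in binary, and each column of $E$ sums to one. Agent $i$ \emph{likes} good $j$ if $u_{ij}>0$. The following standard assumption is in force throughout.
\begin{assumption}\label{ass}
Every agent likes some good, and every good is liked by some agent.
\end{assumption}
For $p>0$, let $\beta_i(p)=\min\{p^Ty: y\ge0,\ u_i(y)\ge1\}$ be the cost of one unit of utility. With income $w_i$, the best affordable utility is $w_i/\beta_i(p)$. In a linear market, $\beta_i(p)=\min_{j:u_{ij}>0}p_j/u_{ij}$.

\begin{definition}\label{def:eq}
Prices $p>0$ and an allocation $x\ge0$ form an $\eps$-equilibrium if, with $w=Ep$, for all $i$ and $j$,
\[
\sum_{i'} x_{i'j}=1,\qquad p^Tx_i\le w_i,\qquad
\beta_i(p)\,u_i(x_i)\ge(1-\eps)w_i .
\]
An exact equilibrium is a $0$-equilibrium. Otherwise we take $1/\eps\ge2$ to be an integer.
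\end{definition}
A Fisher market with budgets $\omega_i>0$ summing to one is the special case $e_{ij}=\omega_i$.

A \emph{comparator circuit} consists of lines carrying given input bits, and a sequence of gates. Each gate replaces the bits on two lines by their minimum and maximum. A search problem \emph{reduces} to another if one logspace function maps instances to instances, and a second recovers a solution from the original instance and \emph{any} solution of the new one. A search problem is \emph{$\CC$-complete} if it is equivalent in this sense to computing all outputs of a comparator circuit. We use the following known results.

\begin{fact}\label{fact}
\begin{itemize}
\item[(1)] Finding a stable marriage reduces to computing the outputs of a comparator circuit~\cite{Sub,CFL}.
\item[(2)] A minimum-cost perfect matching in a bipartite graph with polynomially bounded integer costs can be found in $\NC$~\cite[Theorem~1.1]{CGGRT}.
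\item[(3)] Iterated sums, iterated products and quotients of integers can be computed in logarithmic space~\cite{HAB}.
\end{itemize}
\end{fact}

All our algorithms end with the following step. It also shows that allowing a factor $1+\eps$ of slack in supplies and budgets, as in~\cite{CMV}, only changes $\eps$ by a constant factor.

\begin{lemma}\label{lem:complete}
Let $p>0$, $w=Ep$ and $y\ge0$ satisfy $\sum_i y_{ij}\le1$ for all $j$, and
\begin{equation}\label{eq:partial}
\beta_i(p)\,u_i(y_i)\ge(1-\eps)\max\{w_i,\;p^Ty_i\}\qquad\text{for all } i.
\end{equation}
Then an $\eps$-equilibrium $(p,x)$ can be computed in logarithmic space.
\end{lemma}
\begin{proof}
Multiply each bundle with $p^Ty_i>w_i$ by $w_i/p^Ty_i$. By homogeneity, every bundle is now affordable and has $\beta_i(p)u_i(y_i)\ge(1-\eps)w_i$. Put $r_i=w_i-p^Ty_i\ge0$ and $z_j=1-\sum_iy_{ij}\ge0$, so that $\sum_ir_i=p^Tz$. If $z=0$, take $x=y$. Otherwise take $x=y+rz^T/(p^Tz)$. This clears the market, exhausts every income, and lowers no utility. \qed
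\end{proof}

\subsection{Fisher Markets and Minimum-Cost Matching}
We cut money into \emph{coins} and give each good a row of \emph{slots}. The price of a good is one more than the number of coins in its slots.

\begin{proposition}\label{prop:fisher}
An $\eps$-equilibrium of a linear Fisher market can be computed in $\NC$.
\end{proposition}
\begin{proof}
Let $A=4m/\eps$ and $Z=4(n(A+1)+m)/\eps$. Agent $i$ has $B_i=\lceil Z\omega_i\rceil+A$ coins. Good $j$ has slots $(j,h)$ for $1\le h\le 1+\sum_iB_i$. If $u_{ij}>0$, a coin of agent $i$ may occupy $(j,h)$ at cost $c_h-d_{ij}$, where $c_h$ and $d_{ij}$ are multiples of $\eps/8$ within $\eps/8$ of $\log h$ and $\log u_{ij}$. These numbers are computable in $\NC$, and multiplying by $8/\eps$ makes them polynomially bounded integers. After adding dummy coins of cost zero, Fact~\ref{fact}(2) gives a cheapest placement of all the real coins.

Let $b_{ij}$ count the coins of $i$ placed on good $j$. Put $N_j=\sum_ib_{ij}$, $p_j=N_j+1$ and $y_{ij}=b_{ij}/p_j$. Suppose $b_{ij}>0$ and $u_{ik}>0$. Permuting the coins on good $j$ preserves the cost, so we may assume that a coin of $i$ occupies a slot $h\ge N_j$. Good $k$ has an empty slot $h'\le p_k$. Moving the coin there cannot reduce the cost, so
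\[
\log N_j-\log u_{ij}\le\log p_k-\log u_{ik}+\eps/2 .
\]
Hence $\beta_i(p)u_{ij}\ge(1-\eps/2)(p_j-1)$. Since $b_{ij}\le p_j$ and $m\le\eps B_i/4$,
\[
\beta_i(p)u_i(y_i)\ge(1-\eps/2)(B_i-m)\ge(1-3\eps/4)B_i .
\]
Finally, $p^Ty_i=B_i$ and $\|p\|_1\le(1+\eps/4)Z$. Thus $B_i\ge Z\omega_i\ge(1-\eps/4)w_i$, and Lemma~\ref{lem:complete} applies. \qed
\end{proof}

\subsection{Arrow--Debreu Markets and Stable Marriage}
In an exchange market, filling a slot must release a coin to the owner of the good. Stability can express this feedback.

Consider a bipartite multigraph in which every vertex strictly ranks its edges and prefers any edge to being unmatched. An edge \emph{blocks} a matching if both endpoints prefer it to their current situation. A matching is \emph{stable} if no edge blocks it. Parallel edges can be removed by a gadget in the style of Cechl\'arov\'a and Fleiner~\cite{CF}.

\begin{lemma}\label{lem:multi}
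Finding a stable matching in a bipartite multigraph reduces to stable marriage.
\end{lemma}
\begin{proof}
Replace each edge $e=ab$ by four new vertices with the lists
\[
a_e:\ b_e\succ b\succ b'_e,\qquad a'_e:\ b'_e\succ b_e,\qquad
b_e:\ a'_e\succ a\succ a_e,\qquad b'_e:\ a_e\succ a'_e .
\]
Here $b_e$ takes the place of $e$ in the list of $a$, and $a_e$ takes its place in the list of $b$. Each new vertex is the first choice of another, so a stable matching $M'$ covers all four. Hence $ab_e\in M'$ if and only if $a_eb\in M'$. Let $M$ consist of the edges $e$ for which this happens. If $e\notin M$, then $M'$ contains $a_eb_e$ or $a_eb'_e$. In the first case $b_e$ prefers $a$, so $a$ holds an edge better than $e$. In the second case $a_e$ prefers $b$, so $b$ holds an edge better than $e$. Thus $M$ is stable.

To obtain complete lists, equalize the two sides with dummy vertices and append all missing partners at the end of each list. Deleting the added pairs from a stable marriage leaves a stable matching. \qed
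\end{proof}

Set $Q=(n+1)/\eps$, $A=m(Q+2)$ and $H=nAQ+1$. We build the following multigraph.
\begin{itemize}
\item \textbf{Slots.} Good $j$ has slots $(j,1),\dots,(j,H)$, assigned to owners with period $Q$. In each period, the first slot is unowned, the next $\lceil(1-\eps)e_{1j}Q\rceil$ belong to agent~1, the next $\lceil(1-\eps)e_{2j}Q\rceil$ to agent~2, and so on. The rest are unowned. This fits because $(1-\eps)Q+n=Q-1$.
\item \textbf{Coins.} Agent $i$ has $A$ free coins, and one more coin for each slot she owns. The latter coin is joined to that slot by a \emph{home edge}.
\item \textbf{Bids.} If $u_{ij}>0$, each coin of $i$ is joined to each slot $(j,h)$ by one \emph{bid} edge for every level $\ell\in\{h,\dots,H\}$.
\item \textbf{Preferences.} A coin of $i$ ranks its home edge, if any, first. It then ranks bids by decreasing $u_{ij}/\ell$. A slot ranks bids by decreasing $\ell$, and its home edge last. Ties are broken lexicographically.
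\end{itemize}
Given a matching, call a slot \emph{sold} if it is matched by a bid. Let $b_{ij}$ count the slots of good $j$ sold to coins of $i$. Put $N_j=\sum_ib_{ij}$, $B_i=\sum_jb_{ij}$, $p_j=N_j+1$ and $y_{ij}=b_{ij}/p_j$.

\begin{proposition}\label{prop:member}
For every stable matching, $(p,y)$ satisfies the hypotheses of Lemma~\ref{lem:complete}. Consequently, finding an $\eps$-equilibrium of a linear Arrow--Debreu market reduces to stable marriage.
\end{proposition}
\begin{proof}
A home edge is in the matching exactly when its slot is unsold. Indeed, if the slot were unmatched, the home edge would block. Call a coin \emph{active} if it is not matched by a home edge. The active coins are thus the free coins and the coins whose home slots are sold.

\emph{The sold slots of good $j$ are $1,\dots,N_j$.} Suppose $(j,h)$ is sold and $(j,h')$ is unsold, with $h'<h$. The coin in $(j,h)$ bids at least $h$. Its bid of level $h'$ on $(j,h')$ would block.

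\emph{No good is sold out.} Among the first $N_j$ slots of good $j$, at least $N_j/Q$ are unowned. Each sold slot holds an active coin, so
\[
\sum_jN_j\le nA+(1-1/Q)\sum_jN_j .
\]
Hence $\sum_jN_j\le nAQ<H$, and for every good $k$ the slot $(k,p_k)$ exists and is unsold.

\emph{Every active coin is spent well.} The slot $(k,p_k)$ would accept a bid of level $p_k$. By stability and Assumption~\ref{ass}, each active coin of $i$ is therefore matched by a bid. If this bid has level $\ell$ on good $j$, then $u_{ij}/\ell\ge u_{ik}/p_k$ for all $k$, that is, $\beta_i(p)u_{ij}\ge\ell$. Moreover $\ell\ge N_j-1$. Otherwise the coin in $(j,N_j)$, which bids at least $N_j$, would block by offering $\ell+1$ for the slot sold at level $\ell$. So $\beta_i(p)u_{ij}\ge p_j-2$ whenever $b_{ij}>0$, and
\begin{equation}\label{eq:spent}
\beta_i(p)u_i(y_i)\ge\sum_jb_{ij}\Big(1-\frac2{p_j}\Big)\ge B_i-2m .
\end{equation}

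\emph{Every agent has enough coins.} We have shown that $B_i$ is the number of active coins of $i$. Counting complete periods, and using $Q\lfloor N_j/Q\rfloor\ge p_j-Q$, we get
\[
B_i\ge A+\sum_j(1-\eps)e_{ij}(p_j-Q)\ge(1-\eps)w_i+2m .
\]
Also $2m\le\eps A\le\eps B_i$ and $p^Ty_i=B_i$. Together with~\eqref{eq:spent}, these bounds give~\eqref{eq:partial}.

The multigraph has polynomial size and is constructible in logarithmic space by Fact~\ref{fact}(3). Lemmas~\ref{lem:complete} and~\ref{lem:multi} complete the reduction. \qed
\end{proof}
In particular, the Gale--Shapley theorem shows that an $\eps$-equilibrium exists for every $\eps>0$.

\section{Hardness Analysis}\label{sec:hardness}
All markets in this section are linear. We begin by showing that an approximate equilibrium is an approximate fixed point of the Fisher price map.

\begin{lemma}\label{lem:stable}
Let $(p,x)$ be an $\eps$-equilibrium with $\|p\|_1=1$ and $w=Ep>0$. Then $\|p-P(w)\|_1\le\sqrt{2\eps}$.
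\end{lemma}
\begin{proof}
Let $q=P(w)$, and let $b_{ij}$ be the money that $i$ spends on $j$ in a Fisher equilibrium. If $b_{ij}>0$, then $q_j=u_{ij}\beta_i(q)$, while $p_j\ge u_{ij}\beta_i(p)$. Therefore
\[
\sum_j\frac{q_j^2}{p_j}=\sum_{i,j}b_{ij}\frac{q_j}{p_j}
\le\sum_iw_i\frac{\beta_i(q)}{\beta_i(p)}
\le\sum_i\frac{\beta_i(q)u_i(x_i)}{1-\eps}
\le\sum_i\frac{q^Tx_i}{1-\eps}=\frac1{1-\eps}.
\]
By Cauchy--Schwarz, $\|p-q\|_1^2\le\sum_j(q_j-p_j)^2/p_j\le\eps/(1-\eps)\le2\eps$. \qed
\end{proof}

\begin{definition}
A market is elementary if $m=n$, $E=I$, and $U$ is the adjacency matrix of a strongly connected digraph with all in- and out-degrees at most two.
\end{definition}

\subsection{Countercurrent Exchange}
A \emph{wire} is a good together with its sole owner, whose income is the price of the wire. We assemble markets from the four \emph{cells} in Table~\ref{tab:cells}. Every wire is an input of exactly one cell and an output of exactly one cell. The owner of an input likes only outputs of that cell, with $u_{ij}=1$.

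\begin{table}[t]
\centering
\caption{Cells and their Fisher prices for input budgets $a$ and $b$.}\label{tab:cells}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l@{\quad}p{5.2cm}@{\quad}l}
\toprule
Cell & Liked goods & Output prices\\
\midrule
Splitter & one input likes two outputs & $(a/2,\ a/2)$\\
Merger & two inputs like one output & $a+b$\\
Mixer & two inputs like both outputs & $(\frac{a+b}2,\ \frac{a+b}2)$\\
Valve & the first input likes both outputs; the second likes only the second &
$(a-\frac{(a-b)_+}2,\ b+\frac{(a-b)_+}2)$\\
\bottomrule
\end{tabular}
\end{table}

The formulas hold because each agent buys only the cheapest goods she likes. For example, in a valve with $a\le b$, the two agents buy one good each. If $a>b$, the first agent also spends on the second good until the two prices agree.

Fix an $\eps$-equilibrium with $\|p\|_1=1$, and put $\delta=\sqrt{2\eps}$. The Fisher market with budgets $w=p$ is the disjoint union of the cells. By Lemma~\ref{lem:stable}, \emph{each output price of a cell is within $\delta$ of the value that Table~\ref{tab:cells} assigns to its input prices.}

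A valve compares two prices, but it averages them where a comparator would swap them. To obtain a swap, we let two streams of money pass each other in opposite directions. A \emph{$k$-exchanger} has wires $f_0,\dots,f_k$ and $g_0,\dots,g_k$, and $k$ valves. Valve $t$ has inputs $(f_{t-1},g_t)$ and outputs $(f_t,g_{t-1})$. The inputs of the exchanger are $f_0$ and $g_k$, and its outputs are $f_k$ and $g_0$. We use the same symbol for a wire and its price, and write $\pm\eta$ for an error of absolute value at most $\eta$.

\begin{lemma}\label{lem:exchanger}
Let $a=f_0$, $b=g_k$ and $\eta=8k^2\delta$. Then
\[
|f_k-\min\{a,b\}|\le\frac{|a-b|}{k+1}+\eta,\qquad
|g_0-\max\{a,b\}|\le\frac{|a-b|}{k+1}+\eta .
\]
Moreover, all prices in the exchanger lie in $[\min\{a,b\}-\eta,\ \max\{a,b\}+\eta]$.
\end{lemma}
\begin{proof}
An exact valve preserves the sum of its inputs. Its first output is the minimum of its first input and its second output. With $F_t=f_t-g_t$, these two identities give
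\[
F_t=F_{t-1}\pm2\delta,\qquad
f_t=\min\{f_{t-1},g_{t-1}\}\pm2\delta=f_{t-1}-(F_{t-1})_+\pm2\delta .
\]
Let $F=F_0$. Then $F_t=F\pm2t\delta$ and $f_t=f_{t-1}-F_+\pm2t\delta$. Summing over $t$, and using $t^2+3t\le4k^2$, we obtain
\begin{equation}\label{eq:profile}
f_t=a-tF_+\pm4k^2\delta,\qquad g_t=a-tF_+-F\pm4k^2\delta .
\end{equation}
For $t=k$, the second relation reads $F+kF_+=a-b\pm4k^2\delta$. The inverse of $F\mapsto F+kF_+$ is $\phi(c)=\min\{c,\,c/(k+1)\}$. For $0\le t\le k$, both $t\phi_+$ and $t\phi_++\phi$ are $1$-Lipschitz. We may therefore replace $F$ by $\phi(a-b)$ in~\eqref{eq:profile} at the cost of another $4k^2\delta$. If $a\le b$, this gives $f_t=a\pm\eta$ and $g_t=b\pm\eta$. If $a>b$, it gives
\[
f_t=a-\frac{t}{k+1}(a-b)\pm\eta,\qquad g_t=a-\frac{t+1}{k+1}(a-b)\pm\eta .
\]
All claims follow. \qed
\end{proof}

\subsection{Simulating Circuits}
A market has no outside source of money, so the outputs of a circuit must finance its inputs. Let $W=2^d\ge2$. Two further components close the loop.
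\begin{itemize}
\item The \emph{equalizer} has $W$ lines and $d$ layers. In layer $r$, each pair of lines whose indices differ only in bit $r$ passes through a mixer. If the mean input price is $2\lambda$, then every output is $2\lambda\pm d\delta$.
\item The \emph{encoder} groups the outputs of the equalizer in pairs. In each pair it splits the first wire and merges one half with the second wire. It thus produces $W/2$ wires of price $\lambda\pm\Delta_0$ and $W/2$ wires of price $3\lambda\pm\Delta_0$, where $\Delta_0=(2d+2)\delta$.
\end{itemize}
The prices $\lambda$ and $3\lambda$ represent the bits $0$ and $1$. We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Finding an $\eps$-equilibrium of a linear Arrow--Debreu market is equivalent to stable marriage under logspace reductions, and is $\CC$-complete. This remains true for $\eps=n^{-9}$ and elementary markets in which the prices of every $\eps$-equilibrium are within a factor of five of each other.
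\end{theorem}
\begin{proof}
By Proposition~\ref{prop:member} and Fact~\ref{fact}(1), it suffices to reduce the evaluation of a comparator circuit with $G\ge1$ gates to such a market. Add idle lines so that there are $W=2^d$ lines, exactly half of them with input $1$. Replace each gate by a $k$-exchanger with $k=20G$. Supply the input bits from the encoder, and feed the $W$ final wires into the equalizer. This construction takes logarithmic space.

Every wire leads to an input of the equalizer and can be reached from one of its outputs. Every input of the equalizer leads to every output. Hence the market is elementary. Its number of wires satisfies $n\ge2kG\ge40$ and $n\ge2d$.

Take any $n^{-9}$-equilibrium with $\|p\|_1=1$, and let $2\lambda$ be the mean price of the final wires. Suppose that after $r$ gates every line is within $\Delta_r$ of the price representing its correct bit. This holds for $r=0$. The inputs of the next gate differ by at most $2\lambda+2\Delta_r$, and $\min$ and $\max$ are $1$-Lipschitz in the maximum norm. By Lemma~\ref{lem:exchanger}, the statement holds after $r+1$ gates with
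\begin{equation}\label{eq:recursion}
\lambda+\Delta_{r+1}=\Big(1+\frac2{k+1}\Big)(\lambda+\Delta_r)+\eta .
\end{equation}
Since $(1+2/(k+1))^G\le e^{1/10}<9/8$, we get $\Delta_G+d\delta\le\lambda/8+\xi$, where
\[
\xi=\tfrac98(\Delta_0+G\eta)+d\delta\le3n^2\delta=3\sqrt2\,n^{-5/2}\le\frac1{50n}.
\]
The wires of the encoder and the exchangers lie in $[\lambda-\Delta_G,\,3\lambda+\Delta_G]$, and the equalizer widens this range by at most $d\delta$ on each side. So all prices lie in $[7\lambda/8-\xi,\ 25\lambda/8+\xi]$. Some price is at least $1/n$, which forces $\lambda\ge0.3/n$ and hence $\xi\le\lambda/8$.

It follows that all prices lie in $[3\lambda/4,\,13\lambda/4]$, and that $\Delta_G\le\lambda/4$. A line of the circuit therefore outputs $1$ if and only if its final wire costs more than the mean $2\lambda$. \qed
\end{proof}

Combining Theorem~\ref{thm:main} with Proposition~\ref{prop:fisher} answers the question of the introduction.

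\begin{corollary}\label{cor:loop}
Suppose an algorithm finds $n^{-9}$-equilibria of elementary markets in polylogarithmically many rounds. In each round it performs an $\NC$ computation on a state of polynomial size, and requests equilibria of inverse-polynomial accuracy for polynomially many linear Fisher markets of its choice. Then $\CC\subseteq\NC$, and stable marriage can be solved in $\NC$.
\end{corollary}
By Lemma~\ref{lem:stable}, the same holds if the algorithm requests the normalized Fisher prices to inverse-polynomial additive error.

Comparator circuits cannot copy a bit. A splitter can, but it halves the price, and after many layers the signal falls below any inverse-polynomial error. Exact equilibria retain it.

\begin{theorem}\label{thm:exact}
Computing an exact equilibrium of an elementary market is $\PT$-complete.
\end{theorem}
\begin{proof}
An equilibrium with positive prices exists by strong connectivity~\cite{Gale}, and can be found in polynomial time~\cite{Jain,Ye}. For hardness, we use the $\PT$-complete problem of evaluating a layered monotone circuit with fan-in two and fan-out at most two~\cite{GHR}. The inputs form layer $0$, each gate reads from the preceding layer, and the output is in layer $D\ge1$.

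Pad the inputs and supply them from the encoder as before. Pass the wire of every input and every gate through a splitter, which provides two copies for the next layer. Implement each gate by a $k$-exchanger with $k=20D$, taking $f_k$ for AND and $g_0$ for OR. Exchangers preserve the number of loose wires and splitters increase it, so at least $W$ loose wires remain. Merge them until exactly $W$ remain, and feed these into the equalizer. As before, the market is elementary.

In an exact equilibrium, $\delta=\eta=\Delta_0=0$, and each output of the equalizer costs $2\lambda>0$. By Lemma~\ref{lem:exchanger} and induction, a node of layer $r$ with bit $v$ has price $2^{-r}((1+2v)\lambda\pm\Delta_r)$, where $\Delta_r$ obeys~\eqref{eq:recursion}. Thus $\Delta_D\le\lambda/8$. The circuit outputs $1$ if and only if the output wire costs more than $2^{-D}\cdot2\lambda$. \qed
\end{proof}

\begin{remark}
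In a Fisher market with $0/1$ utilities and integer budgets written in unary, each agent spends her whole budget at a single price level. Every price is thus a fraction with denominator at most $m$. Proposition~\ref{prop:fisher}, Lemma~\ref{lem:stable} and rounding then give the \emph{exact} prices in $\NC$.
\end{remark}

\section{Extension to CES Exchange Markets}\label{sec:ces}
The valve relies on agents who switch goods at the slightest price difference. We now show that a short outer loop exists once this sensitivity is bounded. Assume $\rho_i\le\rho<1$ for all $i$, and put $\sigma=1/(1-\rho)$.

The loop $w\leftarrow EP(w)$ freezes incomes and solves for spending. Algorithm~\ref{alg} freezes the spending \emph{shares} and solves for incomes. Let $s_i$ be a positive probability vector on $J_i=\{j:u_{ij}>0\}$, and let $S$ be the matrix with rows $s_i$. The shares are updated by proportional response,
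\[
R_{ij}(x_i)=\frac{(u_{ij}x_{ij})^{\rho_i}}{\sum_k(u_{ik}x_{ik})^{\rho_i}} .
\]
We also redistribute a fraction $\tau$ of every good equally, replacing $E$ by $\tilde E=(1-\tau)E+\frac\tau n\bm 1_n\bm 1_m^T$. The parameters are
\begin{equation}\label{eq:parameters}
\tau=\frac\eps3,\quad\theta=\frac{\tau^2}{2mn},\quad
\kappa=\frac{(\tau\theta)^2}8,\quad\zeta=\frac\kappa{4\sigma},\quad
K=\Big\lceil\sigma\log\frac{2m}\kappa\Big\rceil .
\end{equation}

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{a CES market and a tolerance $\eps$, with parameters as in \eqref{eq:parameters}.}
Let $s_i^0$ be uniform on $J_i$ for every $i$\;
\For{$t=0,1,\dots,K$}{
Find the probability vector $w^t$ with $w^t=\tilde E(S^t)^Tw^t$\;
Set $p^t=(S^t)^Tw^t$ and $x^t_{ij}=w_i^ts_{ij}^t/p_j^t$\;
Set $s_i^{t+1}=R_i(x_i^t)$ for every $i$\;
}
Set $\hat p=p^K+\theta\bm 1_m$ and $y_{ij}=w_i^Ks_{ij}^K/\hat p_j$\;
\KwOut{the result of applying Lemma~\ref{lem:complete} to $(\hat p,y)$.}
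\caption{Successive Cobb--Douglas Markets}\label{alg}
\end{algorithm}

The analysis allows inexact steps. We require only that $w^t$ and $s_i^{t+1}$ are probability vectors, the latter supported on $J_i$, such that entrywise
\begin{equation}\label{eq:inexact}
w^t\ge e^{-\zeta}\tilde Ep^t,\qquad s_i^{t+1}\ge e^{-\zeta}R_i(x_i^t).
\end{equation}

Since $\tilde E>0$, the market with endowments $\tilde E$ has an equilibrium $(p^\star,x^\star)$~\cite{AD}, and $p^\star>0$ by Assumption~\ref{ass}. Normalize $\|p^\star\|_1=1$, and put $w^\star=\tilde Ep^\star$ and $s^\star_{ij}=p_j^\star x_{ij}^\star/w_i^\star$. Then $w_i^\star\ge\tau/n$. As $\rho_i<1$, the first-order conditions show that $x_i^\star$ has support $J_i$ and that $s_i^\star=R_i(x_i^\star)$. Writing $\KL(a\|b)=\sum_ja_j\log(a_j/b_j)$, we measure progress by
\[
\Phi(S)=\sum_iw_i^\star\,\KL(s_i^\star\|s_i).
\]

\begin{lemma}\label{lem:decay}
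Under \eqref{eq:inexact}, $\Phi(S^{t+1})\le\rho\,\Phi(S^t)+2\zeta$.
\end{lemma}
\begin{proof}
Drop the index $t$, and let $z_{ij}=x_{ij}/x_{ij}^\star$ for $j\in J_i$. Then $R_{ij}(x_i)$ is proportional to $s_{ij}^\star z_{ij}^{\rho_i}$. By Jensen's inequality,
\[
\Lambda_i:=\log\sum_js_{ij}^\star z_{ij}-\sum_js_{ij}^\star\log z_{ij}\ge0,
\]
and by concavity of $z\mapsto z^{\rho_i}$,
\[
\KL(s_i^\star\|R_i(x_i))
=\log\sum_js_{ij}^\star z_{ij}^{\rho_i}-\rho_i\sum_js_{ij}^\star\log z_{ij}
\le\rho_i\Lambda_i\le\rho\Lambda_i .
\]
So $\Phi(S^{t+1})\le\rho\sum_iw_i^\star\Lambda_i+\zeta$. We bound the two parts of $\Lambda_i$ separately. Since $x$ clears the market,
\[
\sum_iw_i^\star\log\sum_js_{ij}^\star z_{ij}
\le\log\sum_{i,j}w_i^\star s_{ij}^\star z_{ij}
=\log\sum_{i,j}p_j^\star x_{ij}=0 .
\]
Since $x_{ij}=w_is_{ij}/p_j$, and likewise for $x^\star$,
\[
-\sum_{i,j}w_i^\star s_{ij}^\star\log z_{ij}
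=\Phi(S)+\KL(w^\star\|w)-\KL(p^\star\|p).
\]
Here we use that the incomes come from the \emph{current} prices. The matrix $\tilde E$ is column-stochastic, so \eqref{eq:inexact} and the log-sum inequality give
\[
\KL(w^\star\|w)\le\KL(\tilde Ep^\star\|\tilde Ep)+\zeta\le\KL(p^\star\|p)+\zeta .
\]
Hence $\sum_iw_i^\star\Lambda_i\le\Phi(S)+\zeta$, and the lemma follows. \qed
\end{proof}

Let $\mathrm{nnz}$ be the total number of nonzero entries of $U$ and $E$, and let $L$ be the bit length of the market.

\begin{theorem}\label{thm:ces}
Algorithm~\ref{alg} returns an $\eps$-equilibrium after $O(\sigma\log(mn/\eps))$ rounds. It can be implemented in either of the following ways:
\begin{itemize}
\item[(1)] deterministically, in parallel time $\sigma\log^{O(1)}(L\sigma/\eps)$ with $(L\sigma/\eps)^{O(1)}$ processors;
\item[(2)] with high probability, in $\sigma\cdot\mathrm{nnz}\cdot\log^{O(1)}(mn\sigma/\eps)$ arithmetic operations, counting $\exp$ and $\log$ as operations. The allocation is returned as a sparse matrix plus a matrix of rank at most one.
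\end{itemize}
\end{theorem}
\begin{proof}
We have $\Phi(S^0)\le\log m$, so Lemma~\ref{lem:decay} gives $\Phi(S^K)\le\rho^K\log m+2\sigma\zeta\le\kappa$. Drop the index $K$. By \eqref{eq:inexact}, $\|w-\tilde Ep\|_1\le2\zeta$. Also $\tilde E(p-p^\star)=(1-\tau)E(p-p^\star)$. Pinsker's and Jensen's inequalities now yield
\[
\|p-p^\star\|_1\le\sum_iw_i^\star\|s_i-s_i^\star\|_1+\|w-w^\star\|_1
\le\sqrt{2\kappa}+2\zeta+(1-\tau)\|p-p^\star\|_1 .
\]
Thus $\|p-p^\star\|_1\le\theta$. Consequently $\hat p\ge p^\star$ and $\|\hat p-p^\star\|_1=m\theta$.

The ratio $u_i(y_i)/u_i(x_i^\star)$ is the power mean of order $\rho_i$ of the numbers $y_{ij}/x_{ij}^\star$, with weights $s_{ij}^\star$. It is at least their geometric mean, so
\begin{align*}
\log\frac{u_i(y_i)}{u_i(x_i^\star)}
&\ge\log\frac{w_i}{w_i^\star}-\KL(s_i^\star\|s_i)
-\sum_js_{ij}^\star\log\frac{\hat p_j}{p_j^\star}\\
&\ge\log\frac{w_i}{w_i^\star}-\frac{\kappa+m\theta}{w_i^\star}
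\ \ge\ \log\frac{w_i}{w_i^\star}-\tau .
\end{align*}
The second step uses $\log z\le z-1$ and $w_i^\star s_{ij}^\star\le p_j^\star$. The third uses $\kappa\le m\theta$ and $w_i^\star\ge\tau/n$. Since $\beta_i(\hat p)\ge\beta_i(p^\star)=w_i^\star/u_i(x_i^\star)$, we conclude that $\beta_i(\hat p)u_i(y_i)\ge(1-\tau)w_i$. Moreover $\hat p^Ty_i=w_i$, and since $m\theta\le\tau/n$,
\[
w_i\ge e^{-\zeta}\big((1-\tau)(Ep)_i+\tau/n\big)\ge(1-\tau)^2(E\hat p)_i .
\]
As $(1-\tau)^3\ge1-\eps$, Lemma~\ref{lem:complete} applies to $(\hat p,y)$ in the original market.

It remains to achieve \eqref{eq:inexact}. For the shares, round each $R_{ij}$ with $j\in J_i$ upward by at most $\zeta/m$, to a value at least $\zeta/(4m)$, and normalize. For the incomes, every entry of $\tilde Ep$ is at least $\tau/n$. Hence any probability vector within $\ell_1$-distance $\zeta\tau/(4n)$ of the exact solution
\[
\bar w=\frac\tau n\sum_{r\ge0}\big((1-\tau)ES^T\big)^r\bm 1_n
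\]
suffices. Both steps thus need only $O(\log(mn\sigma/\eps))$ bits of precision.

For (1), truncate the series after $O(\tau^{-1}\log(n/(\zeta\tau)))$ terms and evaluate it by repeated squaring. For (2), put $\gamma=\sqrt{1-\tau}$ and solve
\[
w=\gamma Ev+\frac\tau n\bm 1_n,\qquad v=\gamma S^Tw .
\]
Up to scaling, this is a personalized PageRank system with $\mathrm{nnz}$ arcs and restart probability $1-\gamma\ge\tau/2$. By~\cite{Cohen}, it can be solved to error $\nu$, with high probability, in $\mathrm{nnz}\cdot\log^{O(1)}((m+n)/(\tau\nu))$ operations. \qed
\end{proof}

Letting $\sigma$ grow connects this result to the linear case.

\begin{corollary}\label{cor:sigma}
An $\eps$-equilibrium of a linear Arrow--Debreu market can be computed in parallel time $\eps^{-1}\log^{O(1)}(L/\eps)$ with $(L/\eps)^{O(1)}$ processors. Unless $\CC\subseteq\NC$, neither the factor $\eps^{-1}$ here nor the factor $\sigma$ in Theorem~\ref{thm:ces}(1) can be replaced by a polylogarithmic one.
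\end{corollary}
\begin{proof}
Choose an integer $\sigma\ge2+2\eps^{-1}\log m$ within a constant factor of this bound, and set every $\rho_i=1-1/\sigma$. The utility \eqref{eq:utility} lies between the linear utility and $m^{1/(\sigma-1)}\le e^{\eps/2}$ times the linear utility. So an $\eps/2$-equilibrium of the CES market is an $\eps$-equilibrium of the linear market. Now apply Theorems~\ref{thm:ces} and~\ref{thm:main}. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}
At inverse-polynomial accuracy, linear Fisher markets reduce to bipartite matching, while linear Arrow--Debreu markets are equivalent to stable marriage. The equivalence is unconditional, and it separates the two models if $\CC\not\subseteq\NC$. Under that conjecture, a guarantee of few outer rounds must restrict the market or the accuracy. Bounded elasticity is one sufficient restriction, and it needs no randomness in the data.

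Three questions remain. Our polylogarithmic depth and nearly-linear work come from different implementations, and it is open whether both can be attained at once. We have not tested Algorithm~\ref{alg} numerically. Finally, our analysis does not cover CES complements with exponents in $[-1,0)$, which lie between the Cobb--Douglas case and the $\mathsf{PPAD}$-complete range~\cite{CPY}.

\begin{thebibliography}{99}
\bibitem{AD} Arrow, K.J., Debreu, G.: Existence of an equilibrium for a competitive economy. Econometrica \textbf{22} (1954)
\bibitem{BGH} Bei, X., Garg, J., Hoefer, M.: Ascending-price algorithms for unknown markets. ACM Trans. Algorithms \textbf{15} (2019)
\bibitem{BDR} Br\^anzei, S., Devanur, N.R., Rabani, Y.: Proportional dynamics in exchange economies. In: EC (2021)
\bibitem{CF} Cechl\'arov\'a, K., Fleiner, T.: On a generalization of the stable roommates problem. ACM Trans. Algorithms \textbf{1} (2005)
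\bibitem{CGGRT} Chatterjee, A., Ghosh, S., Gurjar, R., Raj, R., Thierauf, T.: Bipartite matching is in NC. ECCC Report TR26-100 (2026)
\bibitem{CPY} Chen, X., Paparas, D., Yannakakis, M.: The complexity of non-monotone markets. J. ACM \textbf{64} (2017)
\bibitem{CT} Chen, X., Teng, S.H.: Spending is not easier than trading: On the computational equivalence of Fisher and Arrow--Debreu equilibria. In: ISAAC (2009)
\bibitem{CCT} Cheung, Y.K., Cole, R., Tao, Y.: Proportional response dynamics in gross substitutes markets. arXiv:2506.02852 (2025)
\bibitem{CMPV} Codenotti, B., McCune, B., Penumatcha, S., Varadarajan, K.: Market equilibrium for CES exchange economies: Existence, multiplicity, and computation. In: FSTTCS (2005)
\bibitem{CMV} Codenotti, B., McCune, B., Varadarajan, K.: Market equilibrium via the excess demand function. In: STOC (2005)
\bibitem{Cohen} Cohen, M.B., Kelner, J., Kyng, R., Peebles, J., Peng, R., Rao, A.B., Sidford, A.: Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. In: FOCS (2018)
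\bibitem{CFL} Cook, S.A., Filmus, Y., L\^e, D.T.M.: The complexity of the comparator circuit value problem. ACM Trans. Comput. Theory \textbf{6} (2014)
\bibitem{CK} Crawford, V.P., Knoer, E.M.: Job matching with heterogeneous firms and workers. Econometrica \textbf{49} (1981)
\bibitem{Du} Du, Y.: Ranking via Arrow--Debreu equilibrium. arXiv:0910.0513 (2009)
\bibitem{Eaves} Eaves, B.C.: Finite solution of pure trade markets with Cobb--Douglas utilities. Math. Programming Study \textbf{23} (1985)
\bibitem{EG} Eisenberg, E., Gale, D.: Consensus of subjective probabilities: The pari-mutuel method. Ann. Math. Statist. \textbf{30} (1959)
\bibitem{Fle} Fleiner, T.: On stable matchings and flows. Algorithms \textbf{7} (2014)
\bibitem{Gale} Gale, D.: The linear exchange model. J. Math. Econ. \textbf{3} (1976)
\bibitem{GS} Gale, D., Shapley, L.S.: College admissions and the stability of marriage. Amer. Math. Monthly \textbf{69} (1962)
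\bibitem{GV} Garg, J., V\'egh, L.A.: A strongly polynomial algorithm for linear exchange markets. Oper. Res. \textbf{71} (2023)
\bibitem{GK} Garg, R., Kapoor, S.: Auction algorithms for market equilibrium. Math. Oper. Res. \textbf{31} (2006)
\bibitem{GHR} Greenlaw, R., Hoover, H.J., Ruzzo, W.L.: Limits to Parallel Computation: P-Completeness Theory. Oxford University Press (1995)
\bibitem{HAB} Hesse, W., Allender, E., Barrington, D.A.M.: Uniform constant-depth threshold circuits for division and iterated multiplication. J. Comput. Syst. Sci. \textbf{65} (2002)
\bibitem{Jain} Jain, K.: A polynomial time algorithm for computing an Arrow--Debreu market equilibrium for linear utilities. SIAM J. Comput. \textbf{37} (2007)
\bibitem{PDHCG} Liu, H., Huang, Y., Li, H., Ge, D., Ye, Y.: PDHCG: A scalable first-order method for large-scale competitive market equilibrium computation. arXiv:2506.06258 (2025)
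\bibitem{MS} Mayr, E.W., Subramanian, A.: The complexity of circuit value and network stability. J. Comput. Syst. Sci. \textbf{44} (1992)
\bibitem{Shm} Shmyrev, V.I.: An algorithm for finding equilibrium in the linear exchange model with fixed budgets. J. Appl. Ind. Math. \textbf{3} (2009)
\bibitem{Sub} Subramanian, A.: A new approach to stable matching problems. SIAM J. Comput. \textbf{23} (1994)
\bibitem{WZ} Wu, F., Zhang, L.: Proportional response dynamics leads to market equilibrium. In: STOC (2007)
\bibitem{Ye} Ye, Y.: A path to the Arrow--Debreu competitive market equilibrium. Math. Program. \textbf{111} (2008)
\bibitem{Zhang} Zhang, L.: Proportional response dynamics in the Fisher market. Theor. Comput. Sci. \textbf{412} (2011)
\bibitem{ZG} Zheng, X., Garg, V.K.: Parallel and distributed algorithms for the housing allocation problem. arXiv:1905.03111 (2019)
\end{thebibliography}
\end{document}
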